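# Exact Exponents of Distributed Random Binning: Separate Random Linear Maps Can Beat a Joint One, by a Factor of at Most 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential decay of the output statistics of distributed random binning is studied. Each of $T$ terminals observes one component of a finite-alphabet memoryless source. It bins its observation with either an unstructured random map or a uniformly random linear map over a prime field. We consider the total variation distance, averaged over the maps, between the bin indices and ideal uniform indices independent of the side information. Its exact exponent is found at all positive rates.

For unstructured maps, the exponent equals the bound of Abbasalipour and Mirmohseni, which is the smallest exponent obtained by pooling a subset of the sources at one terminal. For linear maps this rule fails: separate maps can have a strictly larger exponent than one random linear map of the same total rate applied to all the sources. The ratio never exceeds $4/3$, and a two-terminal source attains it. The proofs rest on a one-shot formula that gives the mean distance for arbitrary finite sources, up to factors depending only on $T$ and the field.

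## I. Introduction

This paper asks what is gained or lost when correlated sources are binned separately rather than jointly. Terminal $i$ observes $Y_i^n$ and assigns it a random bin index of rate $R_i$. Suppose that $\sum_{i\in S}R_i<H(Y_S|X)$ for every nonempty set $S$ of terminals. The theorem on the output statistics of random binning (OSRB) [2] then says that the indices become uniform, mutually independent, and independent of the side information $X^n$.

Abbasalipour and Mirmohseni [1] needed the speed of this convergence for privacy-aware hypothesis testing in the Gray–Wyner network. They bounded its exponent from below, both for memoryless sources and for sources driven by a constant-composition sequence [1, Theorems 2 and 3]. Their bound supplies one of the three terms in their type II error exponent.

The bound can be read as a *pooling rule*. Bring the sources in $S$ to one terminal, bin them at their total rate, and take the worst exponent over $S$. If this rule were always exact, separate binning could never outperform joint binning. We show that it is exact for unstructured bins but not for linear bins, and we find the largest possible discrepancy.

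All exponents here are those of ensemble averages, as in [1]. We do not determine the performance of the best fixed maps or the optimal hypothesis testing region.

### A. Background

One-shot bounds for several terminals appear in [3] and [4], and the latter also treats linear bins. The closest earlier result on multi-terminal exponents is the achievability bound of [1].

More is known for one terminal. Hayashi [5] gave an achievable exponent for universal hashing. He proved it tight for unstructured binning without side information above a critical rate. Yagli and Cuff [6] found the exact exponent of the related soft covering problem. Ensemble-tight exponents for one hash function, even with quantum side information, were recently obtained for 4-universal families [7] and for independent random binning [8]. These converses do not cover linear maps, and [7] notes that 2-universality is insufficient for them.

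Analyzing one linear map through its dual code and the Fourier transform is a standard idea [9]–[11]; see also [12] for Rényi criteria. Our subject is $T\ge2$. The one-terminal case of our formula serves as a benchmark, and we claim no priority for it.

Two ideas come from functional analysis. Rzeszut [13] described first moments of $U$-statistics by sums of mixed norms, which is in essence the unstructured case of our one-shot theorem. Linear bins lack the independence used there. For them we adapt the truncation argument of Haagerup and Musat [14].

### B. Main contributions

1. We find the exact exponent for any number of terminals, each unstructured or linear. The formula has a separate Gallager-type parameter for every terminal.
2. For unstructured bins, we show that both exponents of [1] are exact and that the pooling rule holds.
3. For linear bins, we show that the exponent lies between the pooled value and $4/3$ times that value. The constant is sharp for every $T\ge2$.
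4. We prove a two-sided non-asymptotic OSRB theorem for arbitrary finite sources.

Section II gives the notation and the model. Section III states the main results, and Section IV proves them. The non-asymptotic theorem is proved in the appendices.

## II. Preliminaries and System Model

### A. Notations and Definitions

Logarithms are to base 2, and $[a]^+=\max\{a,0\}$. We write $\mathcal T=[1:T]$, $R_S=\sum_{i\in S}R_i$ and $\mathcal Y_S=\prod_{i\in S}\mathcal Y_i$. Norms of functions use counting measure. Standard estimates on types are taken from [15, Ch. 2].

Fix a prime $q$, and put $\chi(a)=e^{2\pi\mathrm ia/q}$. For a function $f$ on $\mathcal V=\mathbb F_q^k$, let
$$\hat f(w)=\sum_yf(y)\chi(w\cdot y),\qquad \mathcal Ff=|\mathcal V|^{-1/2}\hat f .$$
The map $\mathcal F$ is unitary.

**Definition 1 (Pattern).** A pattern on $S$ is a vector $\tau\in\{+,-,0\}^S$. Its support is $\{i:\tau_i\ne0\}$, and it is *full* if its support is $S$. The pattern $\tau|_A$ agrees with $\tau$ on $A$ and is zero elsewhere. The operator $\mathcal F_\tau$ applies $\mathcal F$ in each variable $i$ with $\tau_i=-$.

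**Definition 2 (The norm $N_s$).** Let $\mathcal Y_i=\mathbb F_q^{d_i}$ and $s\in[0,1]^S$. Put
$$t_i=|s_i-\tfrac12|,\qquad \alpha_i=(\tfrac12+t_i)^{-1}.$$
Let $\sigma_i=+$ if $s_i\le\frac12$, and $\sigma_i=-$ otherwise. For $f:\mathcal Y_S\to\mathbb C$, define
$$N_s(f)=\Big(\prod_{i:\sigma_i=-}|\mathcal Y_i|^{-t_i}\Big)\,\|\mathcal F_\sigma f\|_\alpha .$$
The mixed norm $\|\cdot\|_\alpha$ takes the $\ell^{\alpha_i}$ norm in each variable in turn, with the largest $\alpha_i$ innermost and the smallest outermost.

Ties may be ordered arbitrarily. By Parseval's identity, either sign may be used when $s_i=\frac12$. Hence $N_s$ is continuous in $s$. On the diagonal,
$$N_{u\mathbf 1}(f)=\begin{cases}\|f\|_{1/(1-u)},&0\le u\le\frac12,\\ \big(|\mathcal Y_S|^{-1}\sum_w|\hat f(w)|^{1/u}\big)^u,&\frac12\le u\le1.\end{cases}\tag{1}$$

### B. System Model and Problem Formulation

All alphabets are finite, and $\mathcal Y_i=\mathbb F_q^{d_i}$. Any finite alphabet can be embedded in such a space. For linear bins, the embedding is part of the scheme.

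The sequence $Z^n$ is uniform on a type class whose type tends to $p_Z$. A memoryless channel $p_{X|Z}$ produces $X^n$ from $Z^n$. A second memoryless channel $p_{Y_{\mathcal T}|X}$ produces $Y_{\mathcal T}^n$ from $X^n$. This is the setting of [1, Theorem 3]. Constant $Z$ gives the memoryless setting of [1, Theorem 2].

Terminal $i$ has rate $R_i>0$ and $M_i=q^{m_i}$ bins, where $m_i=\lceil nR_i/\log q\rceil$. It outputs $B_i=\mathcal B_i(Y_i^n)$. The maps $\mathcal B_i$ are independent of one another and of the sources. Each is of one of two kinds:

- *Unstructured:* $\mathcal B_i$ is uniform over all maps into $\mathbb F_q^{m_i}$. Set $\bar s_i=\frac12$.
- *Linear:* $\mathcal B_i$ is multiplication by a uniformly random $m_i\times nd_i$ matrix. Set $\bar s_i=1$.

Write $\mathcal I_S=\prod_{i\in S}[0,\bar s_i]$. With $p^U$ the uniform law on the indices, we study
$$\Delta_n=\mathbb E_{\mathcal B}\big\|P_{X^nB_{\mathcal T}}-p_{X^n}\,p^U\big\|_{TV}.$$

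## III. Main Results

Define
$$\Phi_S(s)=-\sum_zp_Z(z)\log\sum_xp_{X|Z}(x|z)\,N_s(p_{Y_S|X=x}).$$

**Theorem 1.** *In the model of Section II-B,*
$$\lim_{n\to\infty}-\frac1n\log\Delta_n=\min_{\emptyset\ne S\subseteq\mathcal T}\ \max_{s\in\mathcal I_S}\Big\{\Phi_S(s)-\sum_{i\in S}s_iR_i\Big\}.\tag{2}$$

Denote this exponent by $E^{\rm un}$ when all terminals are unstructured, and by $E^{\rm lin}$ when all are linear. Suppose instead that one terminal bins $Y_S^n$ at rate $R_S$. By (1) and Theorem 1, its exponent for the two kinds of map is
$$J_S^{\rm un}=\max_{0\le u\le1/2}\{\Phi_S(u\mathbf 1)-uR_S\},\qquad J_S^{\rm lin}=\max_{0\le u\le1}\{\Phi_S(u\mathbf 1)-uR_S\}.$$

**Theorem 2.** *In the same model, the following hold, with $S$ ranging over nonempty sets.*

*(a) Unstructured binning obeys the pooling rule:*
$$E^{\rm un}=\min_SJ_S^{\rm un}=\min_{\pi_{Y_{\mathcal T}X|Z}}\Big\{D(\pi_{Y_{\mathcal T}X|Z}\|p_{Y_{\mathcal T}X|Z}|p_Z)+\tfrac12\big[\min_S\big(H_\pi(Y_S|X)-R_S\big)\big]^+\Big\}.\tag{3}$$

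*(b) Linear binning satisfies $E^{\rm un}\le E^{\rm lin}\le2E^{\rm un}$ and*
$$\min_SJ_S^{\rm lin}\ \le\ E^{\rm lin}\ \le\ \tfrac43\min_SJ_S^{\rm lin}.\tag{4}$$

*(c) For $q=2$ and $T=2$, there are rates and a memoryless source without side information such that*
$$E^{\rm un}=\tfrac13,\qquad J_{\mathcal T}^{\rm un}=J_{\mathcal T}^{\rm lin}=\min_SJ_S^{\rm lin}=\tfrac12,\qquad E^{\rm lin}=\tfrac23 .$$
*For no $T\ge2$ can the constants $2$ and $4/3$ in (b) be reduced.*

*Remark 1.* The last expression in (3) is the limit of the exponents $\zeta$ and $\aleph$ of [1], with the inner minimum over nonempty sets as in the proofs there. Those estimates therefore cannot be improved without changing the ensemble.

*Remark 2.* The gain in (c) has a simple explanation. A Fourier coefficient of the source biases the output when its frequency lies in the row space of the binning matrix. With separate matrices, all frequencies $(w_1,w_2)$ sharing the same $w_1$ are missed together whenever the first row space misses $w_1$. Large biases are thus concentrated on rarer choices of the matrices. This can lower the mean of the absolute deviation.

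## IV. Proof of the Main Results

Subsection IV-A replaces the mean distance by a deterministic norm. Subsection IV-B evaluates that norm on product distributions. Subsection IV-C compares separate and joint binning.

### A. Two-sided non-asymptotic output statistics

Consider one observation $(X,Y_{\mathcal T})$, with $Y_i$ in a finite vector space $\mathcal V_i$ over $\mathbb F_q$. Let terminal $i$ have $M_i=q^{m_i}\ge q$ bins, and let $\Delta$ be the mean distance.

A pattern is *admissible* if it has the sign $-$ only at linear terminals. Put $M_i^+=M_i$ and $M_i^-=|\mathcal V_i|/M_i$. For an admissible $\tau$ with support $A$, put $M_\tau=\prod_{i\in A}M_i^{\tau_i}$ and define the mutually dual norms
$$\|f\|_\tau=M_\tau^{-1/2}\sum_{v_A}\|\mathcal F_\tau f(v_A,\cdot)\|_2,\qquad \|g\|_\tau^*=M_\tau^{1/2}\max_{v_A}\|\mathcal F_\tau g(v_A,\cdot)\|_2 .$$
Both are the $\ell^2$ norm when $A=\emptyset$. Let $K_S^*(g)=\max_\tau\|g\|_\tau^*$, and let
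$$K_S(f)=\min_{f=\sum_\tau f_\tau}\sum_\tau\|f_\tau\|_\tau=\max_{K_S^*(g)\le1}|\langle f,g\rangle|.\tag{5}$$
Here $\tau$ runs over the admissible patterns on $S$. The second equality is finite-dimensional duality.

**Theorem 3.** *There is a constant $C$, depending only on $q$ and $T$, such that every finite source satisfies $\Theta/C\le\Delta\le C\Theta$, where*
$$\Theta=\sum_{\emptyset\ne S\subseteq\mathcal T}\Big(\prod_{i\in S}M_i\Big)^{1/2}\sum_xp_X(x)\,K_S(p_{Y_S|X=x}).$$

*Proof.* See Appendix B. ∎

### B. Proof of Theorem 1

Fix a nonempty $S$ and a distribution $\nu$ on $\mathcal X$, and put
$$\varphi(s)=-\sum_x\nu(x)\log N_s(p_{Y_S|x}).$$
For $R\in\mathbb R^S$, let $r_i^+=R_i$ and $r_i^-=\log|\mathcal Y_i|-R_i$. Definition (5) makes sense with the real weights $M_i^\pm=2^{nr_i^\pm}$. With these weights, set
$$k(x^n,R)=-\frac1n\log\Big(2^{nR_S/2}K_S(p_{Y_S^n|x^n})\Big).$$
In Steps 1–4, limits are taken as $n\to\infty$ and the type of $x^n$ tends to $\nu$. Let $\kappa(R)=\limsup k(x^n,R)$. We will show that
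$$\lim k(x^n,R)=\max_{s\in\mathcal I_S}\{\varphi(s)-s\cdot R\}.\tag{6}$$

*Step 1: A variational formula.*

Let $\sigma$ be a full admissible pattern, and put $h_x=\mathcal F_\sigma p_{Y_S|x}$. Consider kernels $\pi(v_S|x)$ supported where $h_x\ne0$. With $X\sim\nu$, define
$$\gamma_A=H_\pi(V_A|X)-\sum_{i\in A}r_i^{\sigma_i},\qquad c(\pi,R)=-\mathbb E_\pi\log|h_X(V_S)|-\tfrac12H_\pi(V_S|X)-\tfrac12R_S .$$
In particular, $\gamma_\emptyset=0$.

In one variable, $\log\|h\|_\alpha=\max_\pi\{\mathbb E_\pi\log|h|+H(\pi)/\alpha\}$. Apply this to each layer of the mixed norm. When $S$ is ordered by decreasing $t_i$, the entropy terms add up to
$$\sum_i(\tfrac12+t_i)H_\pi(V_i|V_{<i},X)=\tfrac12H_\pi(V_S|X)+\int_0^{1/2}H_\pi(V_{\{i:t_i>u\}}|X)\,du.$$
If $\sigma$ is the sign pattern of $s$, then also
$$s\cdot R-\sum_{i:\sigma_i=-}t_i\log|\mathcal Y_i|=\tfrac12R_S-\sum_it_ir_i^{\sigma_i}.$$
It follows that
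$$\varphi(s)-s\cdot R=\min_\pi\Big\{c(\pi,R)-\int_0^{1/2}\gamma_{\{i:t_i>u\}}\,du\Big\}.\tag{7}$$
The minimizing kernel does not depend on $R$.

*Step 2: The lower bound on the exponent.*

Fix $s\in\mathcal I_S$ with sign pattern $\sigma$. Put $f=p_{Y_S^n|x^n}$ and $h=\mathcal F_\sigma f=\bigotimes_{j=1}^nh_{x_j}$. For a conditional type $\pi$ given $x^n$, let $\mathsf T_A$ be the conditional type class of its $A$-marginal, with $|\mathsf T_\emptyset|=1$.

The modulus $|h|$ is constant on $\mathsf T_S$. Define $f_\pi$ by $\mathcal F_\sigma f_\pi=h\,1_{\mathsf T_S}$. Parseval's identity in the variables outside $A$ gives
$$2^{nR_S/2}\|f_\pi\|_{\sigma|_A}=2^{nR_S/2}M_{\sigma|_A}^{-1/2}\,|h|\sqrt{|\mathsf T_S||\mathsf T_A|}\le2^{-n(c(\pi,R)-\gamma_A/2)}.$$
Here the type of $x^n$ stands in place of $\nu$.

For each $\pi$, choose $A\subseteq S$ minimizing $\gamma_A$. Then $c-\gamma_A/2$ is at least the expression in braces in (7). There are polynomially many types, and $f=\sum_\pi f_\pi$. Thus (5) yields
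$$\liminf k(x^n,R)\ge\varphi(s)-s\cdot R.\tag{8}$$

*Step 3: A matching bound at corner rates.*

Take any full admissible $\sigma$, any kernel $\pi$ as in Step 1, and any ordering of $S$. Define the rate vector $R^*$ by
$$r_i^{\sigma_i}=H_\pi(V_i|V_{<i},X).$$
At these rates every $\gamma_A$ is nonnegative, since conditioning reduces entropy. Moreover, $\gamma_A=0$ for every initial segment $A$, including $S$. We claim that
$$\kappa(R^*)\le c(\pi,R^*).\tag{9}$$

Approximate $\pi$ by conditional types without enlarging its support. Define $g$ by
$$\mathcal F_\sigma g=|\mathsf T_S|^{-1/2}\,\frac h{|h|}\,1_{\mathsf T_S}.$$
Then $2^{nR_S^*/2}\langle f,g\rangle=2^{-nc(\pi,R^*)+o(n)}$.

Let $\tau$ be admissible. Let $A$ be the set where $\tau$ agrees with $\sigma$, and $B$ the set where it has the opposite sign. Outside $A\cup B$, Parseval's identity lets us keep the basis given by $\sigma$. The change of basis on $B$ has a kernel of modulus $|\mathcal Y_B|^{-n/2}$.

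For fixed $v_{S\setminus B}$, the function $\mathcal F_\sigma g$ has at most $|\mathsf T_S|/|\mathsf T_{S\setminus B}|$ nonzero entries. A fixed $v_A$ has at most $|\mathsf T_{S\setminus B}|/|\mathsf T_A|$ extensions to $\mathsf T_{S\setminus B}$. The triangle inequality therefore gives
$$(\|g\|_\tau^*)^2\le\frac{M_\tau\,|\mathsf T_S|}{|\mathcal Y_B|^n\,|\mathsf T_{S\setminus B}|\,|\mathsf T_A|}=2^{n(\gamma_S-\gamma_{S\setminus B}-\gamma_A)+o(n)}\le2^{o(n)}.$$
The dual form of (5) proves (9).

Given $s\in\mathcal I_S$, choose the pattern, ordering and minimizer of (7). The integral in (7) vanishes at $R^*$, so $c(\pi,R^*)=\varphi(s)-s\cdot R^*$. Together with (8), this gives
$$\varphi(s)=\min_{R\in\mathbb R^S}\{\kappa(R)+s\cdot R\}.\tag{10}$$
In particular, $\varphi$ is concave on $\mathcal I_S$.

*Step 4: Extension to all rates.*

The weight $2^{nR_S/2}M_\tau^{-1/2}$ depends on $R_i$ through the factor $1$, $2^{nR_i/2}$ or $2^{nR_i}$, according as $\tau_i$ is $+$, $0$ or $-$. Raising $R_i$ by $\delta$ thus lowers $k$ by an amount between $0$ and $\bar s_i\delta$. The same holds for $\kappa$, which is therefore finite everywhere by (8) and (9).

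Split the positions of $x^n$ into two parts of length $n/2+O(1)$, each with type tending to $\nu$. Use rates $R$ on the first part and $R'$ on the second. Each norm $\|\cdot\|_\tau^*$ is multiplicative under tensor products when the weights are multiplied. Hence
$$K_S^*(g\otimes g')\le K_S^*(g)K_S^*(g').$$
Taking the tensor product of the two maximizers in (5) gives
$$\kappa\big(\tfrac12(R+R')\big)\le\tfrac12\kappa(R)+\tfrac12\kappa(R').$$

Being continuous, $\kappa$ is convex. At each $R$ it has a subgradient $-s$, and the slope bounds force $s\in\mathcal I_S$. For this $s$, the point $R$ attains the minimum in (10). Hence $\kappa(R)=\varphi(s)-s\cdot R$. With (8), this proves (6).

*Step 5: Averaging over the side information.*

Apply Theorem 3 to the whole block. Rounding the numbers of bins changes $\Theta$ by a bounded factor. Since $k(x^n,R)$ depends only on the type of $x^n$, we may fix $z^n$ in its type class.

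Sum over the conditional types $\rho$ of $x^n$ given $z^n$. By (6) and compactness, the exponent of $\Delta_n$ exists and equals
$$\min_\rho\Big\{D(\rho\|p_{X|Z}|p_Z)+\min_{S\ne\emptyset}\max_{s\in\mathcal I_S}\big(\varphi(s)-s\cdot R\big)\Big\}.\tag{11}$$
Here $\varphi$ is computed for $S$ and for the $X$-marginal $\nu$ of $p_Z\rho$.

For fixed $S$, the objective is convex in $\rho$ and concave in $s$. It is continuous on kernels $\rho\ll p_{X|Z}$. The minimax theorem lets us minimize over $\rho$ first, and this gives $\Phi_S(s)-s\cdot R$. ∎

### C. Proof of Theorem 2

By (11), each exponent in the theorem is the minimum of a nonnegative divergence plus the corresponding exponent for a fixed $\nu$. The divergence is the same for all of them. It therefore suffices to prove the comparisons for fixed $\nu$, and we keep the same symbols for these exponents. Write $\psi_S(s)=\varphi(s)-s\cdot R$.

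Restricting $s$ to the diagonal gives $E\ge\min_SJ_S$ for both ensembles. Enlarging $\mathcal I_S$ gives $E^{\rm un}\le E^{\rm lin}$. It remains to prove the upper bounds and to give the example.

*Step 1: A bound on the whole cube, and part (a).*

Take $\sigma=(+,\dots,+)$ and a kernel $\pi_{Y_S|X}$ with $D=D(\pi\|p_{Y_S|X}|\nu)<\infty$. From now on,
$$\gamma_A=H_\pi(Y_A|X)-R_A,\qquad c(\pi,R)=D+\tfrac12\gamma_S.$$
Given $s\in[0,1]^S$, order $S$ by increasing $s_i$ and form $R^*$. Equations (8) and (9), used with linear terminals, give $\varphi(s)\le D+s\cdot R^*$. Since $\{i:s_i\le u\}$ is an initial segment,
$$\psi_S(s)\le D+\int_0^1\big(\gamma_S-\gamma_{\{i:s_i\le u\}}\big)\,du.\tag{12}$$

Let $S'$ minimize $\gamma_A$ over nonempty $A\subseteq S$. Apply (12) to the $S'$-marginal of $\pi$, whose divergence is at most $D$. The integrand equals $\gamma_{S'}$ for $u<\min_is_i$ and is nonpositive afterwards. Consequently, for every nonempty $A\subseteq S$,
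$$E^{\rm un}\le D+\tfrac12[\gamma_A]^+,\qquad E^{\rm lin}\le D+[\gamma_A]^+.\tag{13}$$

For $u\le\frac12$, equation (7) reads $\psi_S(u\mathbf 1)=\min_\pi\{D+u\gamma_S\}$. The objective is convex in $\pi$, so the minimax theorem gives
$$J_S^{\rm un}=\min_\pi\{D+\tfrac12[\gamma_S]^+\}.$$
Now (13) shows that $E^{\rm un}=\min_SJ_S^{\rm un}$ and $E^{\rm lin}\le2E^{\rm un}$.

To obtain the last expression in (3), minimize over $\rho$ as in (11) and use two facts. A kernel on $Y_S$ extends to $Y_{\mathcal T}$ with the same divergence. Also, replacing $\pi_{Y_{\mathcal T}|XZ}$ by $\pi_{Y_{\mathcal T}|X}$ preserves the entropies and does not increase the divergence.

*Step 2: Two bounds in the frequency domain.*

Write $\hat p_x$ for the unnormalized transform of $p_{Y_S|x}$. For a kernel $\omega(w_S|x)$ supported where $\hat p_x\ne0$, put
$$\eta=-\mathbb E_\omega\log|\hat p_X(W_S)|,\qquad \beta_A=H_\omega(W_A|X)-\log|\mathcal Y_A|+R_A .$$
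For $\sigma=(-,\dots,-)$ we have $c=\eta-\beta_S/2$. Thus (7) gives
$$\psi_S(s)\le\eta-\tfrac12\beta_S-\tfrac12\min_{A\subseteq S}\beta_A\qquad\text{for }s\in[\tfrac12,1]^S.\tag{14}$$
It also gives $\psi_S(u\mathbf 1)=\min_\omega\{\eta-u\beta_S\}$ for $u\ge\frac12$.

The second bound uses the nonnegativity of the source distribution. For any partition of $S$ into nonempty sets $A$ and $B$, we claim that there is a kernel $\pi'_{Y_B|X}$ whose quantities $D'$ and $\gamma_B'$ satisfy
$$D'\le\eta,\qquad 2D'+\gamma_B'\le2\eta-\beta_S+\beta_A.\tag{15}$$

Approximate $\omega$ by conditional types given $x^n$, and fix $w_A^n$ of the corresponding marginal type. The function
$$f'(y_B^n)=\sum_{y_A^n}p(y_S^n|x^n)\chi(w_A^n\cdot y_A^n)$$
satisfies $|f'|\le p_{Y_B^n|x^n}$. Its transform $\hat f'$ has modulus $2^{-n\eta+o(n)}$ on a set of $2^{nH_\omega(W_B|W_A,X)+o(n)}$ points.

Split $f'$ according to the conditional type of $y_B^n$. There are polynomially many pieces. By the pigeonhole principle, one piece $f''$ satisfies $|\hat f''|\ge2^{-n\eta-o(n)}$ on a $2^{-o(n)}$ fraction of that set. If $\pi'$ is its type, then
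$$\|f''\|_1\le2^{-nD'},\qquad \|f''\|_2^2\le2^{-n(2D'+H_{\pi'}(Y_B|X))}.$$
The bound $|\hat f''|\le\|f''\|_1$ gives $D'\le\eta+o(1)$. Parseval's identity gives
$$H_\omega(W_B|W_A,X)-2\eta\le\log|\mathcal Y_B|-2D'-H_{\pi'}(Y_B|X)+o(1).$$
A subsequential limit of $\pi'$ satisfies (15).

*Step 3: The factor $4/3$.*

Fix $S$, and write $E=E^{\rm lin}$ and $J=J_S^{\rm lin}$. We must show that $E\le\frac43J$, so we may assume $E>J$.

Let $u^*$ maximize the concave function $j(u)=\psi_S(u\mathbf 1)$. On $[0,\frac12]$, the minimizing kernel is $\pi\propto p^{1/(1-u)}$ and $j'(u)=\gamma_S$. On $[\frac12,1]$, it is $\omega\propto|\hat p|^{1/u}$ and $j'(u)=-\beta_S$. Derivatives at endpoints are one-sided.

If $u^*<\frac12$, its kernel has $\gamma_S\le0$ and $u^*\gamma_S=0$. Then $J=D$, and (13) contradicts $E>J$. Hence $u^*\ge\frac12$.

Take $\pi\propto p^2$. Concavity gives $\gamma_S\ge0$, and
$$D+\tfrac12\gamma_S=j(\tfrac12)\le J<E.$$
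By (13),
$$\gamma_A\ge E-D>0\qquad\text{for all nonempty }A\subseteq S.\tag{16}$$
In the first two cases below we prove
$$E\le D+\gamma_S-\tfrac12(E-D).\tag{17}$$
This suffices, since it gives $E\le D+\frac23\gamma_S\le\frac43J$.

Let $s$ maximize $\psi_S$ over $[0,1]^S$, so that $E\le\psi_S(s)$.

*Case 1: some $s_i\le\frac12$.* The set $\{i:s_i\le u\}$ is nonempty for all $u\ge\frac12$. Hence (12) and (16) give (17).

In the remaining cases, every $s_i$ exceeds $\frac12$. Take $\omega\propto|\hat p|^{1/u^*}$. Optimality of $u^*$ gives
$$J=\eta+\max\{-\tfrac12\beta_S,\,-\beta_S\}.$$
Let $A\subseteq S$ minimize $\beta_A$. By (14),
$$E\le\eta-\tfrac12\beta_S-\tfrac12\beta_A.\tag{18}$$
Since $E>J$, the set $A$ is neither $\emptyset$ nor $S$. Put $B=S\setminus A$.

*Case 2: $u^*=\frac12$.* The entropic uncertainty relation [16] states that every unit vector $f$ on $\mathcal Y_A$ satisfies
$$H(|f|^2)+H(|\mathcal Ff|^2)\ge\log|\mathcal Y_A|.$$
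Apply it to the $\ell^2$-normalized functions $p(\cdot,y_B|x)$, and average under $\pi$. For each $x$, Parseval's identity shows that the average of $|\mathcal Ff|^2$ is the $A$-marginal of $\omega$. Concavity of entropy therefore gives
$$H_\pi(Y_A|Y_B,X)+H_\omega(W_A|X)\ge\log|\mathcal Y_A|.$$
Equivalently, $-\beta_A\le\gamma_S-\gamma_B$. In this case $\eta-\beta_S/2=J=D+\gamma_S/2$. Thus (18) and (16) give (17).

*Case 3: $u^*>\frac12$.* Now $\beta_S\le0$, so $\eta\le J<E$. The kernel in (15) has $D'<E$. Applying (13) to it forces $\gamma_B'>0$ and gives
$$E\le D'+\gamma_B'\le2\eta-\beta_S+\beta_A.$$
Adding twice (18) yields $3E\le4(\eta-\beta_S/2)\le4J$.

This proves (b).

*Step 4: The extremal source.*

Let $\xi_1,\dots,\xi_4$ be independent uniform bits, let $X$ be constant, and take
$$Y_1=(\xi_1\xi_2+\xi_3,\ \xi_4),\qquad Y_2=(\xi_1,\xi_2,\xi_3),\qquad (R_1,R_2)=(\tfrac23,\tfrac73).$$
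Both marginals are uniform. Hence $\psi_{\{1\}}(u)=\frac43u$ and $\psi_{\{2\}}(u)=\frac23u$ on $[0,1]$.

The pair is uniform on 16 of the 32 points of $\mathbb F_2^5$. Its transform equals 1 at the origin. It has modulus $\frac12$ at the four points with $w_1=(1,0)$ and $w_2=(*,*,1)$, and it vanishes elsewhere.

For $S=\{1,2\}$, equation (1) gives $j(u)=u$ when $u\le\frac12$. When $u\ge\frac12$, it gives
$$j(u)=u\big(2-\log(1+2^{2-1/u})\big)\le\tfrac12,$$
where we used $\log(1+2^z)\ge1+z/2$. Therefore $J_{\mathcal T}^{\rm un}=J_{\mathcal T}^{\rm lin}=\frac12$, and part (a) gives $E^{\rm un}=\frac13$.

Off the diagonal,
$$N_{(1,1/2)}(p)=\frac14\sum_{w_1}\Big\|\sum_{y_1}p(y_1,\cdot)\chi(w_1\cdot y_1)\Big\|_2=\frac14\cdot2\cdot8^{-1/2}=2^{-5/2}.$$
Thus $\psi_{\{1,2\}}(1,\frac12)=\frac52-\frac23-\frac76=\frac23$. The set $\{2\}$ contributes exactly $\frac23$ and the set $\{1\}$ contributes $\frac43$. Hence $E^{\rm lin}=\frac23$.

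For $T>2$, add independent uniform sources with $\log|\mathcal Y_i|-R_i\ge1$. Each adds $s_i(\log|\mathcal Y_i|-R_i)$ to $\psi_S$ when $i\in S$. The minima over $S$ are unchanged. This proves (c). ∎

*Remark 3.* The strict gain persists for nearby sources of full support, since (2) is continuous in the source. It also persists if the matrices are conditioned to have full rank. In the example, the joint matrix is rank deficient with probability at most $2^{-2n}$, so its exponent stays at $\frac12$. The separate matrices have full rank with probability tending to one, so their exponent cannot decrease.

## Appendix A: Preliminary Lemmas

Consider one terminal with $L=|\mathcal V|$ inputs and $M$ bins. Let $b$ be a uniform bin index independent of $\mathcal B$, and let $\mathbb P$ be the law of $(\mathcal B,b)$. In both ensembles, the variables
$$e_y^+=\frac{M\,1\{\mathcal B(y)=b\}-1}{\sqrt{M-1}}$$
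are orthonormal. For a function $g$ on $\mathcal V$ with values in a finite-dimensional Hilbert space, put
$$\mathcal Ug=\sum_yg(y)e_y^+,\qquad g^+=g,\qquad g^-=\mathcal Fg.$$
If $\mathcal B(y)=\mathbf Hy$ is linear, expanding the indicator in characters gives
$$\mathcal Ug=\sum_wg^-(w)e_w^-,\qquad e_w^-=\sqrt{\frac L{M-1}}\sum_{a\ne0}1\{\mathbf H^\top a=w\}\chi(-a\cdot b).\tag{19}$$
Define
$$Q(g)=\|g\|_2^4+\sum_\sigma M^\sigma\sum_v\|g^\sigma(v)\|^4 .$$
Here $\sigma$ ranges over the *available signs*: $+$ for an unstructured terminal, and both signs for a linear one.

**Lemma 1.** $\mathbb E\|\mathcal Ug\|^4\le2q^2Q(g)$.

*Proof.* For an unstructured terminal, the $e_y^+$ are independent and centered, with fourth moments at most $M$. Expansion gives the bound $3\|g\|_2^4+M\sum_y\|g(y)\|^4$.

For a linear terminal, insert (19) and average over $b$. With $w_k=\mathbf H^\top a_k$,
$$\mathbb E\|\mathcal Ug\|^4=\frac{L^2}{(M-1)^2}\sum_{\substack{a_1+a_3=a_2+a_4\\ \text{all }a_k\ne0}}\mathbb E\big[\langle g^-(w_1),g^-(w_2)\rangle\langle g^-(w_3),g^-(w_4)\rangle\big].$$
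Linearly independent $a_k$ have independent uniform images. We group the quadruples by rank.

- *Rank 3.* There are at most $(M-1)^3$ quadruples. By Fourier inversion, each expectation equals $L^{-2}\sum_y\|g(y)\|^4$.
- *Rank 2.* One of $a_2,a_3$ is linearly independent of $a_1$, so there are at most $2q^2(M-1)^2$ quadruples. No three of the vectors are proportional, since the relation would then force rank 1. They therefore split into two linearly independent pairs. By Cauchy–Schwarz, each expectation has modulus at most $L^{-2}\|g\|_2^4$.
- *Rank 1.* There are at most $q^2(M-1)$ quadruples. By Hölder's inequality, each expectation has modulus at most $L^{-1}\sum_w\|g^-(w)\|^4$.

Add the three contributions and use $M-1\ge M/2$. ∎

**Lemma 2.** *For each available sign $\sigma$ and each $v\in\mathcal V$, there are a law $\mu$ for $(\mathcal B,b)$ and a distribution $\lambda$ on $\mathcal V$ such that*
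$$\sqrt{M^\sigma}\,|e_v^\sigma|\le3\,\frac{d\mu}{d\mathbb P}\tag{20}$$
*and, for all $g$,*
$$\mathbb E_\mu\|\mathcal Ug\|^4\le C_q\Big(Q(g)+(M^\sigma)^2\sum_{v'}\lambda(v')\|g^\sigma(v')\|^4\Big).\tag{21}$$
*The constant $C_q$ depends only on $q$.*

*Proof.* We first note that for any linear form $\ell$ and any $z\in\mathbb F_q$,
$$Q(g\,1\{\ell=z\})\le Q(g).\tag{22}$$
Indeed, the indicator is the average of $\chi(k(\ell(\cdot)-z))$ over $k\in\mathbb F_q$. Multiplication by any one of these functions preserves the norm $Q^{1/4}$.

*The sign $+$.* Take $\mu=\frac12\mathbb P+\frac12\mathbb P(\cdot\,|\,\mathcal B(v)=b)$, and let $\lambda$ be the point mass at $v$. Then (20) holds because $2\sqrt{M/(M-1)}\le3$.

On the conditioning event,
$$\mathcal Ug=\sqrt{M-1}\,g(v)+\mathcal Ug_0,\qquad g_0=g\,1\{y\ne v\}.$$
For an unstructured terminal, conditioning does not change the law of $\mathcal Ug_0$. Lemma 1 then gives (21).

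For a linear terminal, put $g_\ell=g\,1\{\ell(y-v)=1\}$. Then $g_0$ is $q$ times the average of $g_\ell$ over all linear forms $\ell$. Under the conditioning, $\mathbf H$ is still uniform, and $y$ lies in bin $b$ exactly when $\mathbf H(y-v)=0$.

Let $b'$ be an independent uniform vector. On the support of $g_\ell$,
$$(\mathbf H-b'\ell)(y-v)=\mathbf Hy-(\mathbf Hv+b').$$
The matrix $\mathbf H-b'\ell$ is uniform, and the pair $(\mathbf H,\mathbf Hv+b')$ has law $\mathbb P$. So the conditional law of each $\mathcal Ug_\ell$ equals its unconditional law. Minkowski's inequality, Lemma 1 and (22) give (21).

*The sign $-$.* Let $\mu$ be the average of $\mathbb P(\cdot\,|\,\mathbf H^\top a=v)$ over $a\ne0$. Its density is $\frac L{M-1}\sum_{a\ne0}1\{\mathbf H^\top a=v\}$, so (20) follows from (19).

Invertible row operations on $(\mathbf H,b)$ preserve both $\mathbb P$ and $\mathcal Ug$. We may therefore assume that the first row of $\mathbf H$ is conditioned to equal $v$. Let $\mathcal U'$ be the operator formed from the remaining rows. Then
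$$\sqrt{M-1}\,\mathcal Ug=q\sqrt{M/q-1}\;\mathcal U'\big(g\,1\{v\cdot y=b_1\}\big)+\sqrt L\sum_{k\in\mathbb F_q\setminus\{0\}}\chi(-kb_1)\,g^-(kv).$$
The first term is absent when $M=q$. Otherwise, bound it given $b_1$ by Lemma 1 and (22). Replacing $M$ by $M/q$ multiplies $Q$ by at most $q$. The second term gives the last term of (21), with $\lambda$ the law of $kv$ for a uniform nonzero $k$. ∎

## Appendix B: Proof of Theorem 3

Use independent pairs $(\mathcal B_i,b_i)$ at the terminals, and let $\mathcal U_S=\bigotimes_{i\in S}\mathcal U_i$. This operator is an isometry from $\ell^2$ into $L^2$.

Expanding $\prod_iM_i1\{\mathcal B_i(y_i)=b_i\}$ shows that
$$2\Delta=\sum_xp_X(x)\,\mathbb E\Big|\sum_{S\ne\emptyset}\Big(\prod_{i\in S}\sqrt{M_i-1}\Big)\mathcal U_Sp_{Y_S|x}\Big|.$$
Let $\mathbb E_i$ denote averaging over $b_i$, which annihilates each $e_{y_i}^+$. The operator $\prod_{i\in S}(I-\mathbb E_i)\prod_{i\notin S}\mathbb E_i$ extracts the term indexed by $S$. Its norm on $L^1$ is at most $2^T$.

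The $L^1$ norm of the sum is therefore comparable to the sum of the $L^1$ norms. Since $M_i/2\le M_i-1\le M_i$, it remains to show that $\mathbb E|\mathcal U_Sf|$ and $K_S(f)$ are comparable, with constants depending only on $q$ and $T$.

*Step 1: The upper bound.*

Let $\tau$ be admissible with support $A$. Expand in the variables $e_{v_i}^{\tau_i}$ for $i\in A$, and use Cauchy–Schwarz and the isometry at the other terminals. By (20), $\mathbb E|e_v^\sigma|\le3(M^\sigma)^{-1/2}$. Hence $\mathbb E|\mathcal U_Sf|\le3^T\|f\|_\tau$. Applying this to an optimal decomposition in (5) gives
$$\mathbb E|\mathcal U_Sf|\le3^TK_S(f).$$

*Step 2: A fourth moment bound.*

Let $K_S^*(g)\le1$. Let $\mu$ be a product measure whose factors are each either $\mathbb P$ or a measure from Lemma 2. We claim that
$$\mathbb E_\mu|\mathcal U_Sg|^4\le C_1,\tag{23}$$
where $C_1$ depends only on $q$ and $T$.

The right sides of Lemma 1 and (21) are nonnegative combinations of fourth powers of Hilbert norms of linear images of $g$. These linear maps act in one variable and commute with the operators at the other terminals. The lemmas can thus be applied one terminal at a time.

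The result is a constant times a sum of at most $4^T$ terms. Each term is specified by an admissible pattern $\tau$ and a partition of its support into sets $A'$ and $A''$. The set $A''$ records where the last term of (21) was chosen. With $\tau''=\tau|_{A''}$ and $\lambda$ a product distribution, the term is
$$M_\tau M_{\tau''}\sum_{v_{A''}}\lambda(v_{A''})\sum_{v_{A'}}\|\mathcal F_\tau g(v_{A'},v_{A''},\cdot)\|_2^4 .$$
Use $\|g\|_\tau^*\le1$ on two of the four powers, and then Parseval's identity on $A'$. The term is at most
$$\sum_{v_{A''}}\lambda(v_{A''})\,M_{\tau''}\|\mathcal F_{\tau''}g(v_{A''},\cdot)\|_2^2\le1.$$
This proves (23).

*Step 3: Truncation.*

Choose $g$ with $K_S^*(g)\le1$ and $|\langle f,g\rangle|=K_S(f)$. For a level $\theta>0$, put
$$G=\mathcal U_Sg,\qquad \Psi=G\,1\{|G|>\theta\},\qquad g'=\mathcal U_S^*\Psi .$$
For an admissible $\tau$ with support $A$,
$$\mathcal F_\tau g'(v_A,y_{S\setminus A})=\mathbb E\Big[\Psi\prod_{i\in A}\overline{e_{v_i}^{\tau_i}}\prod_{i\in S\setminus A}e_{y_i}^+\Big].$$

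Apply Minkowski's inequality at the terminals in $A$ and Bessel's inequality at the others. Then use (20), Jensen's inequality and $|\Psi|\le|G|^2/\theta$. For a product measure $\mu$ as in Step 2, this gives
$$M_\tau^{1/2}\|\mathcal F_\tau g'(v_A,\cdot)\|_2\le3^T\big(\mathbb E_\mu|\Psi|^2\big)^{1/2}\le\frac{3^T\sqrt{C_1}}\theta .$$
Take $\theta=2\cdot3^T\sqrt{C_1}$, so that $K_S^*(g')\le\frac12$. Since $|G-\Psi|\le\theta$,
$$K_S(f)=\big|\mathbb E[\mathcal U_Sf\cdot\overline G]\big|\le\theta\,\mathbb E|\mathcal U_Sf|+|\langle f,g'\rangle|\le\theta\,\mathbb E|\mathcal U_Sf|+\tfrac12K_S(f).$$
Hence $\mathbb E|\mathcal U_Sf|\ge K_S(f)/(2\theta)$. ∎
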